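# Graph Distances from the Harmonics of Partially Recorded Multivariate Phase Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Graphical models for phases separate direct from indirect coupling by conditioning on all other oscillators, yet a sensor array records only some of them. This paper asks what two recorded oscillators reveal about the unrecorded network between them. In the pairwise phase model studied by Perley and Coleman, they reveal their exact graph distance. The $k$th harmonic of their phase difference has size $k^{-Dk+O(k)}$ along a subsequence, and is never larger, where $D$ is the length of a shortest connecting path. This holds for every finite graph, all coupling strengths and all phase offsets, so interference between paths can never make connected oscillators independent. For several oscillators, the exponent is an optimal transport cost. With bounded degrees and couplings bounded above and below, all distances up to a fixed radius among $p$ recorded oscillators can be learned from $O(\log p)$ samples, whatever the number of hidden ones. The constant must grow at least doubly exponentially with the radius. The proofs rest on an extension of the Duistermaat–van der Kallen theorem to exponential integrals with holomorphic weights.

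## 1 Introduction

Phase recordings from the brain or the gut are often summarized by a network of coupled oscillators. Perley and Coleman [1] describe such a network by the density

$$
f_Y(y)\;\propto\;\exp\Big(\sum_{\{u,v\}\in E}\kappa_{uv}\cos(y_v-y_u-\mu_{uv})\Big), \tag{1}
$$

also studied by Cadieu and Koepsell [2]. They show that a missing edge is equivalent to independence given all other nodes, and they learn the edges by interaction screening. They also point out that the offsets $\mu_{uv}$ need not sum to zero around a cycle, a property known as frustration.

Conditioning on all other nodes requires recording them. We ask instead how many links separate two recorded oscillators when the rest of the network is hidden. An answer should meet two requirements:

1. it uses only the joint law of the two recorded phases;
2. it holds for every hidden graph and every choice of couplings and offsets.

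The usual pairwise statistic is the phase locking value, the modulus of the first harmonic of the phase difference [3]. Klein et al. [4] computed the law of this difference in a three-node model and showed that the phase locking value confounds direct and indirect coupling. Their multivariate approach has since been scaled to large arrays [5].

For discrete models with hidden nodes, structural guarantees are available for locally tree-like graphs with correlation decay [6] and for ferromagnetic interactions [7]. Neither the Ising nor the Gaussian model can meet our requirements. In both, a hidden path acts exactly like one edge, and a square with equal coupling strengths and one negative sign has independent opposite corners.

Phases behave differently. In arrays of Josephson junctions, frustration can suppress the first harmonic while higher ones survive [8, 9]. This suggests examining the whole sequence

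$$
c_k(i,j)=\mathbb E\big[e^{-\mathrm ik(Y_j-Y_i)}\big],\qquad k\ge1 .
$$

In this work, we prove that every model of the form (1) satisfies

$$
\operatorname{dist}(i,j)=\liminf_{k\to\infty}\frac{\log(1/|c_k(i,j)|)}{k\log k}. \tag{2}
$$

We also prove a version for several nodes, a restriction on conditional independences, and a sample complexity bound that is uniform over the hidden network. We know of no earlier result that identifies these distances, or that rules out independence of connected oscillators under arbitrary frustration.

The upper bound on $|c_k|$ is the complex translation argument of McBryan and Spencer [10]. Without frustration, the lower bound follows from Ginibre's inequality [11]. The difficulty is to exclude cancellation for every choice of offsets. We start from the theorem of Duistermaat and van der Kallen [12] on constant terms of powers of a Laurent polynomial. Pakovich [13] treated rational weights in one variable, whereas hidden nodes produce transcendental weights in many variables. Our reduction modulo a prime follows an idea familiar from [14, 15].

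Section 2 gives definitions and the classical results that we use. Section 3 bounds the harmonics from above. Section 4 bounds them from below and proves the main theorems. Section 5 gives examples and a sample complexity lower bound, and Section 6 discusses what remains open.

## 2 Statistical Modeling of Partially Recorded Phase Networks

### 2.1 Preliminaries

Write $\mathbb C^*=\mathbb C\setminus\{0\}$, and let $\mathbb T$ be the unit circle. Integrals over compact tori use Haar probability measure. For an integer vector $m$, put $z^m=\prod_v z_v^{m_v}$. The constant term of a Laurent polynomial $g$ in $N$ variables is $\operatorname{CT}(g)=\int_{\mathbb T^N}g$. Its Newton polytope is the convex hull of its exponent vectors.

Let $\mathcal G=(V,E)$ be a finite simple graph. An *arc* $(u,v)$ is an edge with an orientation, and $e_v$ is the coordinate vector of node $v$.

**Definition 2.1 (Transport Norm).** A *height function* is a vector $\ell\in\mathbb Z^V$ with $|\ell_u-\ell_v|\le1$ on every edge. For $m\in\mathbb Z^V$, let

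$$
\|m\|_{\mathcal G}=\sup_\ell\,\langle\ell,m\rangle .
$$

This is finite exactly when $m$ sums to zero on each component. In that case the supremum is attained, and minimum-cost flow duality gives

$$
\|m\|_{\mathcal G}=\min\Big\{\sum_{(u,v)}x_{uv}\;:\;x\ge0,\ \sum_{(u,v)}x_{uv}(e_v-e_u)=m\Big\}. \tag{3}
$$

If $\ell$ and $x$ are optimal, then $x$ is supported on arcs with $\ell_v-\ell_u=1$. Note that $\|e_j-e_i\|_{\mathcal G}=\operatorname{dist}(i,j)$.

**Definition 2.2 (Type Zero).** A holomorphic function $F(R)=\sum_{l\in\mathbb Z}b_lR^l$ on $\mathbb C^*$ has *type zero* if, for every $\varepsilon>0$, there is $C_\varepsilon$ with $|F(R)|\le C_\varepsilon e^{\varepsilon|R|}$ for $|R|\ge1$. By Cauchy's estimates, this is equivalent to $(l!\,|b_l|)^{1/l}\to0$ as $l\to+\infty$.

We use the following published results.

**Theorem 2.1 (Constant Terms [12]).** *If the Newton polytope of a complex Laurent polynomial $f$ contains $0$, then $\operatorname{CT}(f^r)\ne0$ for some $r\ge1$.*

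**Theorem 2.2 (Algebraic Families [16, 17]).** *Let $\tau:X\to\mathbb C$ be a smooth morphism from an affine complex variety.*

*(a) Outside a finite subset of $\mathbb C$, it is a locally trivial topological fibration.*

*(b) The algebraic de Rham cohomology of its generic fiber is finite-dimensional over $\mathbb C(\tau)$. Its Gauss–Manin connection has only regular singularities, including at infinity.*

**Theorem 2.3 (Regular Singular Systems [17, 18]).** *Let $\Phi'=A\Phi$ be a linear system over $\mathbb C(\tau)$ with only regular singularities. Its quotient systems have the same property. Moreover:*

*(a) Every formal power series solution at $0$ converges near $0$.*

*(b) Every proper monodromy-invariant subspace of the solution space is annihilated by a nonzero row vector over $\mathbb C(\tau)$.*

Part (b) is a consequence of the Riemann–Hilbert correspondence, under which invariant subspaces correspond to subsystems.

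### 2.2 The Pairwise Phase Model and Its Harmonics

In (1), we take $\kappa_{uv}=\kappa_{vu}>0$ on edges and $\mu_{vu}=-\mu_{uv}$. The set $V$ includes both recorded and hidden nodes. Put $z_v=e^{\mathrm iy_v}$ and $\theta_{uv}=\frac12\kappa_{uv}e^{-\mathrm i\mu_{uv}}$. The density on $\mathbb T^V$ becomes

$$
P(z)=\frac{e^{H(z)}}{Z},\qquad H(z)=\sum_{(u,v)}\theta_{uv}\frac{z_v}{z_u},
$$

where the sum runs over all arcs. The function $P$ is holomorphic on $(\mathbb C^*)^V$. Its Laurent coefficients are the *harmonics*

$$
c(m)=\int_{\mathbb T^V}z^{-m}P(z)=\mathbb E\big[e^{-\mathrm i\langle m,Y\rangle}\big].
$$

Thus $c_k(i,j)=c(k(e_j-e_i))$. Rotating all phases in one component preserves $P$, so $c(m)=0$ whenever $\|m\|_{\mathcal G}=\infty$.

## 3 Complex Translation for Bounding Harmonics from Above

Given a height function $\ell$, split $H=H_++H_0+H_-$ according to whether $\ell_v-\ell_u$ is $1$, $0$ or $-1$. With $R^\ell z=(R^{\ell_v}z_v)_v$, we have

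$$
H(R^\ell z)=RH_+(z)+H_0(z)+R^{-1}H_-(z). \tag{4}
$$

**Lemma 3.1.** *Let $w(\ell)$ be the sum of $\kappa_{uv}/2$ over edges with $\ell_u\ne\ell_v$. For all $m\in\mathbb Z^V$ and $k\ge1$,*

$$
|c(km)|\le e^{w(\ell)k}\,k^{-k\langle\ell,m\rangle}.
$$

*Proof.* Taking the coefficient of $z^{km}$ in $P(R^\ell z)$ gives

$$
R^{k\langle\ell,m\rangle}c(km)=\int_{\mathbb T^V}z^{-km}\,e^{(R-1)H_++(R^{-1}-1)H_-}\,P(z).
$$

On the torus, $H_-=\overline{H_+}$ and $|H_+|\le w(\ell)$. For real $R\ge1$, the exponent has real part $(R+R^{-1}-2)\operatorname{Re}H_+\le Rw(\ell)$. Take $R=k$. ∎

## 4 Exponential Integrals for Bounding Harmonics from Below

### 4.1 Conditions for Excluding Cancellation

Equation (4) leads us to integrals of the form

$$
F(R)=\int_{\mathbb T^N}\rho(z,R)\,e^{Rf(z)},\qquad R\in\mathbb C^*. \tag{5}
$$

We may assume $N\ge1$ by adding an unused variable. We impose two conditions.

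**Condition 4.1.** The function $f$ is a Laurent polynomial whose Newton polytope contains $0$.

**Condition 4.2.** The weight $\rho$ is holomorphic on $(\mathbb C^*)^N\times\mathbb C^*$. It has type zero in $R$, uniformly for $z$ in each compact set.

**Proposition 4.1.** *Under Conditions 4.1 and 4.2, if $F$ has type zero, then $F$ is identically zero.*

The case $\rho=1$ is in [12]. To treat general weights, we study the functions

$$
J_a[g](\tau)=\int_{\mathbb T^N}\frac{g(z)}{(\tau-f(z))^a},\qquad |\tau|>\|f\|:=\max_{\mathbb T^N}|f|,
$$

where $a\ge0$ is an integer and $g$ is holomorphic on $(\mathbb C^*)^N$. Let $\mathcal M$ be the complex span of the polynomials in $\tau$ and of all $J_a[g]$ with $g$ a Laurent polynomial. This space is closed under differentiation. It is also closed under multiplication by $\tau$, because $\tau J_a[g]=J_{a-1}[g]+J_a[fg]$ for $a\ge1$.

We first show that $1/\tau\notin\mathcal M$. We then construct a continuous functional that separates $1/\tau$ from $\mathcal M$, and apply it to truncated Laplace transforms of (5).

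### 4.2 Controlling the Constant Terms

**Lemma 4.1.** *Under Condition 4.1, $1/\tau\notin\mathcal M$.*

*Proof.* Suppose that $1/\tau$ is a polynomial plus $\sum_{a=0}^{a_0}J_{a+1}[g_a]$, with Laurent polynomials $g_a$. Comparing coefficients of $\tau^{-1}$ and $\tau^{-t-1}$ at infinity gives

$$
\operatorname{CT}(g_0)=1,\qquad \sum_{a=0}^{a_0}\binom ta\operatorname{CT}(g_af^{t-a})=0\quad\text{for } t>a_0. \tag{6}
$$

By Theorem 2.1, choose $r\ge1$ with $\gamma=\operatorname{CT}(f^r)\ne0$. Choose an integer $B$ larger than $a_0$ and than the absolute value of every exponent of a variable in $g_0$.

Consider the subring of $\mathbb C$ generated by $1/\gamma$, $1/B!$, and the coefficients of $f$ and the $g_a$. It is finitely generated, so its quotient by a maximal ideal is a finite field. The characteristic $q$ of this field exceeds $B$, and the image of $\gamma$ is nonzero.

Reduce (6) to this field with $t=qr$. The coefficients $\binom{qr}{a}$ vanish for $1\le a\le a_0$. If $f^r=\sum_\nu\gamma_\nu z^\nu$, then $f^{qr}=\sum_\nu\gamma_\nu^qz^{q\nu}$ in characteristic $q$. Since $q>B$, only $\nu=0$ contributes to $\operatorname{CT}(g_0f^{qr})$. Hence

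$$
0=\operatorname{CT}(g_0f^{qr})=\operatorname{CT}(g_0)\,\gamma^q=\gamma^q,
$$

a contradiction. ∎

### 4.3 Continuation Properties of the Integrals

Apply Theorem 2.2(a) to the projection onto $\tau$ of

$$
X=\{(z,\tau)\in(\mathbb C^*)^N\times\mathbb C:\ f(z)\ne\tau\}.
$$

Let $\Sigma$ be the resulting finite set together with $0$, and let $\Omega$ be the universal cover of $\mathbb C\setminus\Sigma$. Fix a small closed disc $O$ in $\{|\tau|>2\|f\|\}\setminus\Sigma$, and identify it with one of its lifts to $\Omega$.

The homology class of $\mathbb T^N$ in the fibers over $O$ can be transported over all of $\Omega$. Near any point of $\Omega$, it is represented by a fixed smooth compact cycle $\Gamma\subset(\mathbb C^*)^N$ on which $|\tau-f|$ is bounded below. Put

$$
\omega=(2\pi\mathrm i)^{-N}\frac{dz_1}{z_1}\wedge\dots\wedge\frac{dz_N}{z_N}.
$$

Holomorphic $N$-forms are closed, so the integrals $\int_\Gamma g\,(\tau-f)^{-a}\omega$ continue $J_a[g]$ holomorphically to $\Omega$.

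A compact set $\mathcal K\subset\Omega$ needs only finitely many such cycles. There are therefore a compact set $\mathcal K'\subset(\mathbb C^*)^N$ and a constant $C$, both independent of $g$ and $a$, such that

$$
\sup_{\mathcal K}|J_a[g]|\le C^{a+1}\sup_{\mathcal K'}|g|. \tag{7}
$$

**Lemma 4.2.** *Under Condition 4.1, there is a linear functional $\mathcal L$ on the holomorphic functions on $\Omega$ with the following properties:*

1. *$\mathcal L$ is continuous under locally uniform convergence.*
2. *$\mathcal L$ vanishes on $\mathcal M$.*
3. *$\mathcal L(\psi)=\operatorname{Res}_0\psi$ for every $\psi$ holomorphic on $\mathbb C^*$.*

*Proof.* By Lemma 4.1, $1\notin\tau\mathcal M$. Choose a linear map $\Lambda:\mathcal M\to\mathbb C$ with $\Lambda(1)=1$ and $\Lambda(\tau\mathcal M)=0$. For $\phi\in\mathcal M$, define the formal series

$$
\widehat\phi=\sum_{k\ge0}\Lambda(\phi^{(k)})\frac{\tau^k}{k!}.
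$$

The map $\phi\mapsto\widehat\phi$ sends $1$ to $1$ and commutes with differentiation. It also commutes with multiplication by $\tau$, since $(\tau\phi)^{(k)}=\tau\phi^{(k)}+k\phi^{(k-1)}$.

The degree-$N$ de Rham cohomology of the generic fiber of $X$ consists of the forms $g\,(\tau-f)^{-a}\omega$ modulo exact forms, where $g$ is a Laurent polynomial over $\mathbb C(\tau)$. Its connection is induced by $\partial/\partial\tau$. Integration over $\mathbb T^N$ kills exact forms and commutes with this derivative. Thus the $\mathbb C(\tau)$-span of $\mathcal M$ is a quotient of that cohomology.

By Theorem 2.2(b), this span has a finite basis $\Phi=(\phi_1,\dots,\phi_s)^\top$ with entries in $\mathcal M$, and $\Phi'=A\Phi$ is a system with only regular singularities. Clearing denominators shows that $\widehat\Phi$ solves the same system. It converges by Theorem 2.3(a). Choose $\delta>0$ so that it converges on $|\tau|<2\delta$ and this disc contains no nonzero point of $\Sigma$ and no nonzero pole of $A$.

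The branches of $\Phi$ near $\tau=\delta$ span a monodromy-invariant space of solutions. The entries of $\Phi$ are independent over $\mathbb C(\tau)$, so by Theorem 2.3(b) this is the whole solution space. Hence there are finitely many points of $\Omega$ above $\delta$, indexed by $b$, and constants $\lambda_b$ such that

$$
\widehat\Phi=\sum_b\lambda_b\Phi^{[b]}\quad\text{near }\delta,
$$

where $[b]$ denotes the branch at the $b$th point.

For any $\phi$ holomorphic on $\Omega$, put $\phi^\#=\sum_b\lambda_b\phi^{[b]}$ and

$$
\mathcal L(\phi)=\frac1{2\pi\mathrm i}\int_{|\tau|=\delta}\phi^\#\,d\tau,
$$

where $\phi^\#$ is continued once around the circle, starting at $\delta$. Property 1 holds because only finitely many compact paths in $\Omega$ are involved.

If $\phi\in\mathcal M$, then $Q\phi=\sum_tQ_t\phi_t$ for polynomials $Q\ne0$ and $Q_t$. It follows that $Q\phi^\#=\sum_tQ_t\widehat\phi_t$ as functions, and that $Q\widehat\phi=\sum_tQ_t\widehat\phi_t$ as formal series. So $\phi^\#$ is single-valued and meromorphic on $|\tau|<2\delta$, with expansion $\widehat\phi$ at $0$. It has no pole at $0$, and none elsewhere in the disc because $\phi$ is holomorphic on $\Omega$. Cauchy's theorem gives property 2.

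Taking $\phi=1$ shows that $\sum_b\lambda_b=1$. Thus $\psi^\#=\psi$ for single-valued $\psi$, which gives property 3. ∎

### 4.4 Controlling the Growth of the Integrals

*Proof of Proposition 4.1.* Write $F=\sum_lb_lR^l$ and $\rho=\sum_l\rho_l(z)R^l$. It suffices to prove $b_0=0$, since the hypotheses are preserved when $\rho$ is multiplied by an integer power of $R$. From (5),

$$
b_\nu=\sum_{t\ge0}\frac1{t!}\int_{\mathbb T^N}\rho_{\nu-t}f^t. \tag{8}
$$

For $L\ge1$, define

$$
\psi_L(\tau)=\sum_{l\ge-L}\frac{(L+l)!}{L!}\,b_l\,\tau^{-l-1},\qquad
\varphi_L(\tau)=\tau^L\sum_{l\ge-L}\frac{(L+l)!}{L!}\,J_{L+l+1}[\rho_l](\tau).
$$

*Bounds on compact sets.* Fix a compact $\mathcal K'\subset(\mathbb C^*)^N$. By the type zero assumptions, for every $\varepsilon>0$,

$$
|b_l|+\sup_{\mathcal K'}|\rho_l|\le C_\varepsilon\,\varepsilon^l/l!\qquad(l\ge0).
$$

For $l<0$, the left side is bounded. The ratio $(L+l)!/L!$ is at most $2^{L+l}\,l!$ for $l\ge0$, and at most $1$ for $-L\le l<0$.

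Together with (7), these bounds show that $\psi_L$ converges locally uniformly on $\mathbb C^*$ and that $\varphi_L$ does so on $\Omega$. They also give, for each compact $\mathcal K\subset\Omega$, a constant $C_{\mathcal K}$ independent of $L$ with

$$
\sup_{\mathcal K}|\psi_L-\varphi_L|\le C_{\mathcal K}^{\,L}. \tag{9}
$$

Each $\rho_l$ is a locally uniform limit of Laurent polynomials. By (7), $\varphi_L$ lies in the closure of $\mathcal M$. Lemma 4.2 therefore gives

$$
\mathcal L(\psi_L-\varphi_L)=\operatorname{Res}_0\psi_L=b_0\qquad\text{for every }L. \tag{10}
$$

*A smaller bound on $O$.* For $\tau\in O$ and $z\in\mathbb T^N$, expand

$$
\frac{(L+l)!}{(\tau-f)^{L+l+1}}=\sum_{t\ge0}\frac{(L+l+t)!}{t!}\,f^t\,\tau^{-L-l-t-1}.
$$

Substitute (8) into $\psi_L$. The terms involving $\rho_l$ with $l\ge-L$ are exactly those of $\varphi_L$, so

$$
\psi_L-\varphi_L=\sum_{l<-L}\ \sum_{t\ge-L-l}\frac{(L+l+t)!}{L!\,t!}\,\tau^{-l-t-1}\int_{\mathbb T^N}\rho_lf^t .
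$$

Here $(L+l+t)!\le t!$ and $\|f\|/|\tau|\le\frac12$. Consequently,

$$
\sup_O|\psi_L-\varphi_L|\le\frac2{L!}\,\sup_{\tau\in O}\sum_{l<0}|\tau|^{-l-1}\sup_{\mathbb T^N}|\rho_l|\le\frac C{L!}. \tag{11}
$$

The last series converges because $\rho$ is holomorphic for all $R\ne0$.

*Propagation.* Apply Hadamard's three-circles theorem along finite chains of overlapping discs starting in $O$. By (9) and (11), each compact $\mathcal K\subset\Omega$ has constants $C$ and $\vartheta>0$, independent of $L$, such that

$$
\sup_{\mathcal K}|\psi_L-\varphi_L|\le C^L\,(L!)^{-\vartheta}.
$$

The right side tends to zero. Continuity of $\mathcal L$ and (10) give $b_0=0$. ∎

We now return to the phase model. A nonzero integer vector is *primitive* if its entries have greatest common divisor $1$. The extra factor $Q$ in the next lemma will account for distant hidden nodes.

**Lemma 4.3.** *Let $m$ be primitive with $D=\|m\|_{\mathcal G}<\infty$, and let $\ell$ be a height function with $\langle\ell,m\rangle=D$. Let $Q$ be holomorphic on $(\mathbb C^*)^V$ with $Q(R^\ell z)=Q(z)$ for all $R\in\mathbb C^*$. Write $Qe^H=\sum_\nu a(\nu)z^\nu$. If $a(0)\ne0$, then*

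$$
\limsup_{k\to\infty}k^D|a(km)|^{1/k}>0 .
$$

*Proof.* Since $m$ is primitive, the subgroup $\{z^m=1\}$ is isomorphic to $(\mathbb C^*)^{|V|-1}$ by a monomial change of variables. Its lattice of exponents is $\mathbb Z^V/\mathbb Zm$. Integrating $(Qe^H)(R^\ell z)$ over its compact torus and using (4) gives

$$
F(R):=\sum_{k\in\mathbb Z}a(km)R^{kD}=\int Q\,e^{H_0+H_-/R}\,e^{RH_+}.
$$

The weight $Qe^{H_0+H_-/R}$ satisfies Condition 4.2.

Every exponent of $H_+$ has inner product $1$ with $\ell$, while $\langle\ell,m\rangle=D>0$. Distinct exponents therefore stay distinct modulo $\mathbb Zm$, and no term of $H_+$ cancels on restriction to the subgroup. An optimal flow in (3) expresses $m/D$ as a convex combination of these exponents. Since $m$ is zero in the quotient, the restriction of $H_+$ satisfies Condition 4.1.

As $a(0)\ne0$, Proposition 4.1 shows that $F$ does not have type zero. Thus $\limsup_k((kD)!\,|a(km)|)^{1/k}>0$. The bound $(kD)!\le(kD)^{kD}$ completes the proof. ∎

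### 4.5 Main Theoretical Results

**Theorem 4.1 (Decay of Harmonics).** *For every model (1) and every primitive $m$ with $D=\|m\|_{\mathcal G}<\infty$,*

$$
0<\limsup_{k\to\infty}\,k^D\,\big|\mathbb E\,e^{-\mathrm ik\langle m,Y\rangle}\big|^{1/k}<\infty .
$$

*In particular, (2) holds for all $i\ne j$, with the convention $\log(1/0)=\infty$.*

*Proof.* Choose an optimal height function. Apply Lemma 3.1, and apply Lemma 4.3 with $Q=1/Z$.

For $m=e_j-e_i$, these bounds give $\log(1/|c_k|)\ge Dk\log k-O(k)$ for all $k$, and $\log(1/|c_k|)\le Dk\log k+O(k)$ for infinitely many $k$. If $i$ and $j$ lie in different components, both sides of (2) are infinite. ∎

Hence two oscillators are independent exactly when they lie in different components. The next theorem allows conditioning on other recorded nodes.

**Theorem 4.2 (Conditional Independence).** *Let $i\ne j$ lie in the same component, and let $S\subseteq V\setminus\{i,j\}$. If $Y_i$ and $Y_j$ are independent given $Y_S$, then some shortest path from $i$ to $j$ meets $S$. In particular, adjacent nodes are dependent given any set of other nodes.*

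*Proof.* Different components are independent, so assume that $\mathcal G$ is connected. Put $D=\operatorname{dist}(i,j)$ and $U=S\cup\{i,j\}$. For $B\subseteq V$, the marginal density $P_B$ extends holomorphically to $(\mathbb C^*)^B$, with $P_\emptyset=1$. Conditional independence and the identity theorem give

$$
P_U\,P_S=P_{S\cup\{i\}}\,P_{S\cup\{j\}}. \tag{12}
$$

Suppose that $\operatorname{dist}(i,s)+\operatorname{dist}(s,j)>D$ for every $s\in S$.

*Choice of heights.* The function $h_0(v)=\frac12(\operatorname{dist}(i,v)-\operatorname{dist}(v,j))$ is $1$-Lipschitz, and $h_0(j)-h_0(i)=D$. Our supposition makes the Lipschitz inequality strict on the pairs $(i,s)$ and $(j,s)$.

Set $h=h_0$ on $\{i,j\}$ and $h=(1-\varepsilon)h_0$ on $S$, for a small rational $\varepsilon>0$. Then $h$ is $1$-Lipschitz on $U$. It is $\sigma$-Lipschitz on each of $S\cup\{i\}$ and $S\cup\{j\}$, for some rational $\sigma\in(0,1)$.

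Put $\sigma_U=1$, and $\sigma_B=\sigma$ for the other sets $B$ in (12). For each nonempty one of these four sets, define

$$
h_B(v)=\min_{b\in B}\big(h(b)+\sigma_B\operatorname{dist}(b,v)\big).
$$

This extends $h|_B$ to a $\sigma_B$-Lipschitz function on $V$. Choose an integer $q\ge1$ for which all the $qh_B$ are integer-valued. For $\zeta\in\mathbb T^U$ and $t\in\mathbb C^*$, we have

$$
F_B(t):=P_B\big((t^{qh(b)}\zeta_b)_{b\in B}\big)=\frac1Z\int_{\mathbb T^{V\setminus B}}\exp\Big(\sum_{(u,v)}\theta_{uv}\,t^{q(h_B(v)-h_B(u))}\frac{z_v}{z_u}\Big)\Big|_{z_B=\zeta_B}. \tag{13}
$$

For $|t|=1$, this follows by rotating the integration variables. It extends to all $t$ by the identity theorem. We set $F_\emptyset=1$.

*Growth implied by independence.* For the three smaller sets, (13) gives $\log^+|F_B(t)|=O(|t|^{\sigma q})$ as $t\to\infty$.

The mean of $\log|F_S|$ on $|t|=r$ is finite and convex in $\log r$, so it is at least $-O(\log r)$. Hence the mean of $\log^+(1/|F_S|)$ is $O(r^{\sigma q})$. By (12), so is the mean of $\log^+|F_U|$. This last function is subharmonic, and averaging it over the disc of radius $|t|/2$ about $t$ yields

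$$
\log^+|F_U(t)|=O(|t|^{\sigma q}). \tag{14}
$$

*Contradiction.* For $B=U$, let $f$ be the coefficient of $t^q$ in the exponent of (13). All other powers of $t$ there are at most $q-1$.

Take a shortest path from $i$ to $j$. Its interior avoids $U$, and $h_U$ increases by $1$ on each of its arcs. Those arcs contribute monomials to $f$ whose exponents in the integration variables sum to zero. The coefficient in $f$ of each such monomial is a nonzero Laurent polynomial in $\zeta$. Fix $\zeta\in\mathbb T^U$ at which none of these coefficients vanishes. Then $f$ satisfies Condition 4.1.

Average $F_U(t)$ over the $q$ solutions of $t^q=R$. The result has the form (5), with a weight satisfying Condition 4.2. It has type zero by (14), and it is positive for $|R|=1$. This contradicts Proposition 4.1. ∎

Formula (2) uses infinitely many harmonics. Under the degree and coupling bounds of [1], finitely many suffice.

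**Theorem 4.3 (Sample Complexity).** *Fix integers $d,D_0\ge1$ and numbers $0<\alpha\le\beta$. There are a constant $C=C(d,\alpha,\beta,D_0)$ and an estimator with the following property. Consider any model (1) with maximum degree at most $d$, edge couplings in $[\alpha,\beta]$, $p\ge2$ recorded nodes, and any finite number of hidden nodes. For $\epsilon\in(0,1)$, given*

$$
n\ge C\log(p/\epsilon)
$$

*independent samples of the recorded phases, the estimator returns $\min\{\operatorname{dist}(i,j),D_0+1\}$ for every recorded pair with probability at least $1-\epsilon$. It uses at most $Cnp^2$ arithmetic operations.*

*Proof.* Regard $(c_k(i,j))_{k\ge1}$ as a point in a countable product of closed unit discs, which is compact and metrizable. Let $\mathcal C_D$ be the closure of the set of sequences arising from pairs at distance $D$ in admissible models. Define $\mathcal C_{>D}$ in the same way, allowing infinite distance. We claim that these two sets are disjoint.

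For a pair at distance greater than $D$, use Lemma 3.1 with $\ell_v=\min\{\operatorname{dist}(i,v),D+1\}$. Here $w(\ell)\le w:=\beta(d+\dots+d^{D+1})$. Passing to limits, every sequence in $\mathcal C_{>D}$ satisfies

$$
k^D|c_k|^{1/k}\le e^w/k. \tag{15}
$$

Now take a sequence of models with $\operatorname{dist}(i,j)=D$ whose harmonics converge. Let $B$ be the ball of radius $D$ about $i$. Its size is bounded in terms of $d$ and $D$. Along a subsequence, the induced graph with marked nodes $i,j$ is fixed, and its coefficients $\theta_{uv}$ converge to nonzero limits.

Split $H=H_B+H_\partial+H_{\rm out}$ into the terms inside $B$, across its boundary, and outside it. The marginal density on $B$ is $Qe^{H_B}$, where

$$
Q(z)=\int e^{H_\partial(z,z')}\,d\nu(z'),\qquad d\nu=Z^{-1}e^{H_{\rm out}(z')}\,dz' .
$$

On the torus, $H_B+H_\partial\ge-\beta d|B|$. The marginal integrates to one, so $\nu$ has mass at most $e^{\beta d|B|}$. Also, $H_\partial$ has a bounded number of terms with bounded coefficients. The functions $Q$ are thus uniformly bounded on compact subsets of $(\mathbb C^*)^B$. By Montel's theorem, they converge locally uniformly along a further subsequence.

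Put $\ell_v=\operatorname{dist}(i,v)$ on $B$. Each $Q$ depends only on the variables with $\ell_v=D$, and it is invariant under their common rotation. Hence $Q(R^\ell z)=Q(z)$ for $|R|=1$, and so for all $R\in\mathbb C^*$. This identity passes to the limit, as do the Laurent coefficients of $Qe^{H_B}$, whose constant term is $1$. Lemma 4.3, applied to the graph induced on $B$, gives $\limsup_k k^D|c_k|^{1/k}>0$ for the limiting harmonics. With (15), this proves the claim.

The compact sets $\mathcal C_1,\dots,\mathcal C_{D_0},\mathcal C_{>D_0}$ are therefore pairwise disjoint. There exist $K$ and $\eta>0$ such that sequences from different sets differ by at least $\eta$ in one of their first $K$ coordinates. Otherwise, two of the sets would have a common limit point.

Fix a finite $\eta/4$-net, in the maximum norm, within the projection of each set to these coordinates. The nets depend only on $d,\alpha,\beta,D_0$. For each recorded pair, compute the first $K$ empirical harmonics and report the label of the nearest net point.

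The answer is correct if every empirical harmonic has error less than $\eta/4$. By Hoeffding's inequality for the real and imaginary parts, the probability that this fails for some pair is at most $2Kp^2e^{-n\eta^2/64}$. ∎

## 5 Examples

### 5.1 Nested Frustrated Loops

Cancellation is never complete, but it can remove exponentially many harmonics. We iterate the frustrated rhombus of [8].

**Proposition 5.1.** *For every $r\ge0$, there is a model with maximum degree at most $3$, all couplings equal to $1$, and two nodes at distance $2r+2$ for which $c_k=0$ unless $2^r$ divides $k$. For $d=3$, $\alpha=\beta=1$, $D_0=2r+2$ and $\epsilon=\frac14$, every estimator with the accuracy guarantee of Theorem 4.3 needs*

$$
n\ge\tfrac14\big((2^r)!\big)^2\log p .
$$

*Proof.* Let $\mathcal N_0$ be a path of length two, with its ends as terminals. To form $\mathcal N_{r+1}$, take two copies of $\mathcal N_r$ and shift the offset of the last edge of one copy by $2\pi/2^{r+1}$. Join the copies in parallel at their terminals. Then attach a pendant edge to each junction, and take the two new leaves as terminals. The statements about degree and distance follow by induction.

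Let $F_r$ be the density of the ratio $z_j/z_i$ of the terminals. Suppose that $F_r$ is invariant under rotation by $2\pi/2^r$, as is trivially true for $r=0$. Parallel composition multiplies these densities up to normalization. It therefore gives a multiple of $F_r(x)F_r(\xi x)$, with $\xi$ a primitive $2^{r+1}$th root of unity. This product is invariant under $x\mapsto\xi x$. Pendant edges multiply the ratio by independent variables, which preserves the invariance. Thus $c_k=0$ in $\mathcal N_r$ unless $2^r$ divides $k$.

Given all other phases, a terminal is von Mises with concentration $1$. Hence $|c_k|\le I_k(1)/I_0(1)\le2^{-k}/k!$, where $I_k$ is the modified Bessel function. By rotation invariance, $z_i$ is uniform and independent of $z_j/z_i$. Bounding relative entropy by the $\chi^2$ divergence, we find that the law of the terminals has relative entropy at most

$$
2\sum_{k\ge2^r}|c_k|^2\le\big((2^r)!\big)^{-2}
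$$

with respect to the uniform law.

Choose $M=\lfloor p/2\rfloor$ disjoint recorded pairs. Compare the model with no edges to the $M$ models in which exactly one of these pairs is joined by $\mathcal N_r$. Under the first model, the estimator returns some alternative's answer with probability at most $1/(4M)$. Under that alternative, it returns the same answer with probability at least $3/4$. The data processing inequality gives

$$
n\big((2^r)!\big)^{-2}\ge\tfrac34\log(4M)-\log2\ge\tfrac14\log p. \qquad ∎
$$

Thus the dependence on $p$ in Theorem 4.3 is optimal, and the lower limit in (2) cannot be replaced by a limit.

### 5.2 Noisy Sensors and Boundary Arrays

Suppose that each sensor adds independent von Mises noise with an unknown mean and an unknown positive concentration. Each reading is then a pendant node in a larger model of the form (1). Applied to two readings, formula (2) returns $\operatorname{dist}(i,j)+2$, so the distances remain identifiable without calibration.

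Distances can also determine a whole hidden graph. Haslegrave [19] proved that boundary distances determine a disc quadrangulation within the class of those whose interior degrees are at least four. By Theorem 4.1, the pairwise laws of the boundary phases identify a network in this class, whatever its couplings and offsets.

## 6 Discussion

In the pairwise phase model, the law of one phase difference determines the length of the shortest hidden route between two oscillators. There are no exceptional parameters, although frustration can postpone the evidence to very high harmonics.

The results have three limits. First, they depend on the exactly sinusoidal interaction in (1), since other interactions change the decay of the harmonics. Second, the constant and the finite nets in Theorem 4.3 come from compactness. We have no explicit upper bound to set against the doubly exponential lower bound of Proposition 5.1, and one would follow from a suitably uniform, quantitative form of Proposition 4.1. Third, Theorem 4.2 shows only that a conditioning set producing independence must meet some shortest path. We have not proved that it must meet every path. That stronger statement would make every model of the form (1) faithful to its graph.
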